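# A short proof of Constantin's necessary conditions for strict minima of order two in locally Lipschitz multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Constantin (J. Global Optim. 80, 177–193, 2021) obtained primal necessary conditions for a strict local minimum of order two of a multiobjective problem with inequality constraints and an arbitrary set constraint. The objectives and the active constraints are locally Lipschitz, and the inactive constraints are continuous at the minimum point. We prove this theorem directly from the definitions, by one estimate of a second-order difference quotient. We also derive its two versions for equality constraints from one lemma, proved in full. In the regular version the equality map is twice Fréchet differentiable at the point and has a surjective derivative. In the degenerate version it is three times Fréchet differentiable, has zero derivative, and is 2-regular in the given direction. In both versions it may act between arbitrary Banach spaces.

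**Keywords** Strict local minimum of order two · Locally Lipschitz multiobjective optimization · Second-order tangent vectors · Degenerate equality constraints

**Mathematics Subject Classification** 90C29 · 49K27 · 90C30 · 90C48

## 1 Introduction

Let $U$ be an open subset of a Banach space $X$, and let $D\subseteq U$ be any set. Given $f=(f_1,\dots,f_p):U\to\mathbb R^p$ and $g_1,\dots,g_m:U\to\mathbb R$, we study the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad x\in D,\quad g_i(x)\le 0,\ i=1,\dots,m. \tag{$P$}$$

If $h$ maps $U$ into a Banach space $Y$, the choice $D=D_h:=\{x\in U: h(x)=0\}$ gives

$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g_i(x)\le 0,\ i=1,\dots,m. \tag{$P_1$}$$

Strict local minima of order two for vector problems are understood in the sense of Jiménez [11]. For locally Lipschitz data and inequality constraints alone, Constantin gave necessary conditions for such minima in the scalar case [3] and, under a constraint qualification, in the multiobjective case [6]. The main theorem of [7], its Theorem 9, treats $(P)$ with no constraint qualification. Theorems 10 and 11 of [7] apply it to $(P_1)$ with regular and with degenerate equality constraints.

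The proof in [7] follows a parabolic arc in $D$ and distinguishes five cases, four of which are settled by separate contradiction arguments along sequences. It also invokes a first-order result from [5] and a theorem of Jiménez [11, Theorem 3.7], which covers the feasible points near the minimum by sets on each of which one objective grows quadratically. For weak minima, a similar case analysis appears in Ivanov [10, Theorem 1] with $C^1$ data. Xiao, Tuyen, Yao and Wen [16, Lemmas 2.1 and 2.2] treat Lipschitz data by one first-order and one second-order lemma, which they apply along subsequences.

We keep the parabolic arc and the splitting of the increment at $\bar x+tv$ used in all these works, and we shorten the rest in two ways. First, we estimate a single quotient, whose upper limit may be $-\infty$. This handles all objectives and active constraints at once. Second, we test the definition of strict minimality at one explicit point of $f(x)+\mathbb R^p_+$, so that no objective has to be selected. That test is an elementary form of the known scalarization by the distance to the negative cone; compare Ginchev, Guerraggio and Rocca [8]. The resulting proof needs no covering theorem, no first-order optimality condition and no subsequences.

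For $(P_1)$, the paper [7] quotes descriptions of second-order tangent vectors from [4,5,14]. We prove the required inclusion instead, by one argument for the regular and the degenerate case. Its ingredients are classical: the Lyusternik–Graves iteration [1,9], and a rescaling of the kind used in the theory of 2-regular maps [12,15]. The Kuhn–Tucker results for weak minima in [7, Sect. 3] are independent of these theorems and are not treated here.

Section 2 contains the definitions and the lemma on equality constraints. Section 3 proves the main theorem, without using that lemma, and then deduces the results for $(P_1)$.

## 2 Preliminaries

Write $K=\{1,\dots,p\}$, and let $S$ be the feasible set of the problem at hand. For $\bar x\in S$, put $I(\bar x)=\{i: g_i(\bar x)=0\}$. The space $\mathbb R^p$ carries the Euclidean norm, and $y^+$ is the vector with components $\max\{y_k,0\}$. All limits in $t$ are taken as $t\to0^+$.

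**Definition 1** ([11]) A point $\bar x\in S$ is a *strict local minimum of order two* if, for some $\alpha>0$ and some neighborhood $V$ of $\bar x$, the set $f(x)+\mathbb R^p_+$ does not meet the open ball of center $f(\bar x)$ and radius $\alpha\|x-\bar x\|^2$ whenever $x\in S\cap V$, $x\ne\bar x$.

Since $y^+\ge y$, the point $f(\bar x)+(f(x)-f(\bar x))^+$ belongs to $f(x)+\mathbb R^p_+$, and hence lies outside that ball. Thus

$$\big\|(f(x)-f(\bar x))^+\big\|\ge\alpha\|x-\bar x\|^2\qquad\text{for all } x\in S\cap V. \tag{1}$$

**Definition 2** For a real function $F$ that is Lipschitz near $\bar x$, the derivatives of Clarke [2] and of Páles and Zeidan [13] are

$$F^\circ(\bar x;v)=\limsup_{(u,s)\to(\bar x,0^+)}\frac{F(u+sv)-F(u)}{s},\qquad 
F^{\circ\circ}(\bar x;v)=\limsup_{t\to0^+}\frac{F(\bar x+tv)-F(\bar x)-tF^\circ(\bar x;v)}{t^2/2}.$$

The first is always finite. The second may be $\pm\infty$.

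Our assumption on the data is the following.

**(H)** The functions $f_k$, $k\in K$, and $g_i$, $i\in I(\bar x)$, are Lipschitz near $\bar x$, and the functions $g_i$, $i\notin I(\bar x)$, are continuous at $\bar x$.

A direction $v$ is *critical* if $f_k^\circ(\bar x;v)\le0$ for all $k\in K$ and $g_i^\circ(\bar x;v)\le0$ for all $i\in I(\bar x)$. We set

$$K(\bar x;v)=\{k\in K: f_k^\circ(\bar x;v)=0\},\qquad I(\bar x;v)=\{i\in I(\bar x): g_i^\circ(\bar x;v)=0\}.$$

**Definition 3** ([14]) We write $w\in T^2_{\bar x}D$ *with associated vector* $v$ if

$$\operatorname{dist}\big(\bar x+tv+\tfrac{t^2}{2}w,\,D\big)=o(t^2).$$

The rest of this section is needed only for $(P_1)$. As in [7], higher Fréchet derivatives are defined inductively. In particular, if $h$ is twice differentiable at $\bar x$, then $h'$ exists near $\bar x$ and is differentiable at $\bar x$. Such a map is *2-regular at $\bar x$ in the direction $v$* if the operator $h''(\bar x)(v):X\to Y$ is onto. It is *2-regular at $\bar x$* [15] if this holds for every $v\neq0$ with $h''(\bar x)(v)(v)=0$.

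**Lemma 1** *Let $X,Y$ be Banach spaces, $\bar x\in D_h$ and $v,w\in X$. Assume one of the following.*

*(a) $h$ is twice Fréchet differentiable at $\bar x$, $h'(\bar x)$ is onto, and*
$$h'(\bar x)(v)=0,\qquad h'(\bar x)(w)+h''(\bar x)(v)(v)=0.$$

*(b) $h$ is three times Fréchet differentiable at $\bar x$, $h'(\bar x)=0$, $h''(\bar x)(v)$ is onto, and*
$$h''(\bar x)(v)(v)=0,\qquad 3h''(\bar x)(v)(w)+h'''(\bar x)(v)(v)(v)=0.$$

*Then $w\in T^2_{\bar x}D_h$ with associated vector $v$.*

*Proof* Put $n=1$, $A=h'(\bar x)$ in case (a), and $n=2$, $A=h''(\bar x)(v)$ in case (b). For small $t>0$ and $\|z\|\le1$, define

$$u_t=\bar x+tv+\tfrac{t^2}{2}w,\qquad H_t(z)=t^{-n-1}h(u_t+t^2z).$$

Taylor's formula with Peano remainder gives, with all derivatives taken at $\bar x$,

$$h(u_t)=\begin{cases} t\,h'(v)+\frac{t^2}{2}\big[h'(w)+h''(v)(v)\big]+o(t^2)&\text{in case (a)},\\[3pt]
\frac{t^2}{2}h''(v)(v)+\frac{t^3}{6}\big[3h''(v)(w)+h'''(v)(v)(v)\big]+o(t^3)&\text{in case (b)}.\end{cases}$$

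Hence $r_t:=\|H_t(0)\|\to0$. Moreover,

$$H_t'(z)=t^{1-n}h'(u_t+t^2z)\to A\qquad\text{uniformly for }\|z\|\le1.$$

In case (a) this follows from the continuity of $h'$ at $\bar x$. In case (b) it follows from $h'(\bar x+u)=h''(\bar x)(u)+o(\|u\|)$ with $u=tv+O(t^2)$.

By the open mapping theorem, there is $M>0$ such that every $y\in Y$ has a preimage under $A$ of norm at most $M\|y\|$. Fix $t$ so small that $2Mr_t\le1$ and $\|H_t'(z)-A\|\le 1/(2M)$ for $\|z\|\le1$. Starting from $z_0=0$, set

$$z_{j+1}=z_j-d_j,\qquad\text{where } Ad_j=H_t(z_j),\quad \|d_j\|\le M\|H_t(z_j)\|.$$

While the iterates remain in the unit ball, the mean value inequality gives

$$\|H_t(z_{j+1})\|=\|H_t(z_{j+1})-H_t(z_j)-A(z_{j+1}-z_j)\|\le\frac{\|d_j\|}{2M}\le\frac12\|H_t(z_j)\|.$$

By induction, $\|H_t(z_j)\|\le2^{-j}r_t$, $\|d_j\|\le2^{-j}Mr_t$ and $\|z_{j+1}\|\le2Mr_t\le1$ for all $j$. So the iterates converge to a zero of $H_t$ of norm at most $2Mr_t$. Therefore $\operatorname{dist}(u_t,D_h)\le2Mr_t\,t^2=o(t^2)$. □

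Case (a) is known [4,14], and so is case (b) for finite-dimensional $Y$ and 2-regular $h$ [5, Theorem 1].

## 3 Necessary conditions for strict minima of order two in $(P)$ and $(P_1)$

**Theorem 1** (Constantin [7, Theorem 9]) *Let $\bar x$ be a strict local minimum of order two for $(P)$, assume (H), and let $v\ne0$ be a critical direction. Then no $w\in X$ satisfies*

$$\begin{cases} f_k^\circ(\bar x;w)+f_k^{\circ\circ}(\bar x;v)\le0, & k\in K(\bar x;v),\\
g_i^\circ(\bar x;w)+g_i^{\circ\circ}(\bar x;v)<0, & i\in I(\bar x;v),\\
w\in T^2_{\bar x}D\ \text{ with associated vector } v.\end{cases} \tag{2}$$

*Proof* Suppose that $w$ satisfies (2). By Definition 3, there are points $x_t=\bar x+tv+\frac{t^2}{2}w+o(t^2)$ in $D$. For any $F$ that is Lipschitz near $\bar x$,

$$Q(F):=\limsup_{t\to0^+}\frac{F(x_t)-F(\bar x)}{t^2/2}\ \le\ F^\circ(\bar x;w)+\limsup_{t\to0^+}\frac{F(\bar x+tv)-F(\bar x)}{t^2/2}. \tag{3}$$

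To see this, drop the term $o(t^2)$ from $x_t$ by the Lipschitz property, add and subtract $F(\bar x+tv)$, and use the definition of $F^\circ(\bar x;w)$ with $u=\bar x+tv$ and $s=t^2/2$.

The last term of (3) is $F^{\circ\circ}(\bar x;v)$ if $F^\circ(\bar x;v)=0$. It is $-\infty$ if $F^\circ(\bar x;v)<0$, because its numerator is then at most $\frac t2F^\circ(\bar x;v)$ for small $t$. Since $v$ is critical, (2) and (3) therefore give

$$Q(g_i)<0\quad(i\in I(\bar x)),\qquad\qquad Q(f_k)\le0\quad(k\in K).$$

The first inequalities, together with the continuity of the inactive constraints, show that $x_t\in S$ for small $t$. The second ones say that $\|(f(x_t)-f(\bar x))^+\|=o(t^2)$. This contradicts (1), since $\|x_t-\bar x\|/t\to\|v\|>0$. □

**Remark 1** The statement in [7] also requires $v$ to be tangent to $D$, that is, $\operatorname{dist}(\bar x+tv,D)=o(t)$. This already follows from the last line of (2). The proof above does not use the completeness of $X$.

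**Remark 2** The same proof gives a quantitative statement. Under the hypotheses of Theorem 1, let $w$ satisfy only the last two lines of (2). Then still $x_t\in S$ for small $t$. Put $x=x_t$ in (1), divide by $t^2/2$, and apply (3) to each $f_k$. This yields

$$2\alpha\|v\|^2\le\Big(\sum_{k\in K(\bar x;v)}\big[\big(f_k^\circ(\bar x;w)+f_k^{\circ\circ}(\bar x;v)\big)^+\big]^2\Big)^{1/2},$$

where the right side may be $+\infty$. Equality holds for the unconstrained minimization of $f(x)=\alpha x^2$ on $\mathbb R$.

We now turn to equality constraints. In the next two theorems $Y$ is any Banach space.

**Theorem 2** *Let $\bar x$ be a strict local minimum of order two for $(P_1)$, and assume (H). Let $h$ be twice Fréchet differentiable at $\bar x$, with $h'(\bar x)$ onto. If $v\neq0$ is a critical direction with $h'(\bar x)(v)=0$, then no $w\in X$ satisfies the first two lines of (2) together with*

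$$h'(\bar x)(w)+h''(\bar x)(v)(v)=0.$$

**Theorem 3** *Let $\bar x$ be a strict local minimum of order two for $(P_1)$, and assume (H). Let $h$ be three times Fréchet differentiable at $\bar x$, with $h'(\bar x)=0$. If $v\neq0$ is a critical direction with $h''(\bar x)(v)(v)=0$, and $h$ is 2-regular at $\bar x$ in the direction $v$, then no $w\in X$ satisfies the first two lines of (2) together with*

$$3h''(\bar x)(v)(w)+h'''(\bar x)(v)(v)(v)=0.$$

*Proof of Theorems 2 and 3* By part (a) or part (b) of Lemma 1, such a $w$ would solve (2) with $D=D_h$. Theorem 1 excludes this. □

**Remark 3** Theorem 2 contains both alternatives of [7, Theorem 10]. The second alternative there does not list twice differentiability among its hypotheses. We take it as understood, since the conclusion involves $h''(\bar x)$ and the result of [14] from which it is derived assumes it. Theorem 3 contains [7, Theorem 11], where $Y$ is finite-dimensional and $h$ is 2-regular at $\bar x$.

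## 4 Conclusions

Under (H), Constantin's necessary condition for $(P)$ follows from the growth inequality (1) and the estimate (3), each of which comes directly from a definition. The conditions for $(P_1)$ need only Lemma 1 in addition. For a three times differentiable equality map with zero derivative at the minimum point, that lemma also removes the restriction to a finite-dimensional range and requires 2-regularity only in the direction considered.

## References

1. Alekseev, V.M., Tikhomirov, V.M., Fomin, S.V.: Optimal Control. Consultants Bureau, New York (1987)
2. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
3. Constantin, E.: Second-order necessary conditions in locally Lipschitz optimization with inequality constraints. Optim. Lett. **9**, 245–261 (2015)
4. Constantin, E.: Second-order necessary conditions for set constrained nonsmooth optimization problems via second-order projective tangent cones. Libertas Math. **36**, 1–24 (2016)
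5. Constantin, E.: Necessary conditions for weak efficiency for nonsmooth degenerate multiobjective optimization problems. J. Global Optim. **75**, 111–129 (2019)
6. Constantin, E.: Second-order optimality conditions in locally Lipschitz inequality-constrained multiobjective optimization. J. Optim. Theory Appl. **186**, 50–67 (2020)
7. Constantin, E.: Necessary conditions for weak minima and for strict minima of order two in nonsmooth constrained multiobjective optimization. J. Global Optim. **80**, 177–193 (2021)
8. Ginchev, I., Guerraggio, A., Rocca, M.: From scalar to vector optimization. Appl. Math. **51**, 5–36 (2006)
9. Graves, L.M.: Some mapping theorems. Duke Math. J. **17**, 111–114 (1950)
10. Ivanov, V.I.: Optimality conditions in vector optimization. arXiv:1311.1872 (2013)
11. Jiménez, B.: Strict efficiency in vector optimization. J. Math. Anal. Appl. **265**, 264–284 (2002)
12. Ledzewicz, U., Schättler, H.: High-order approximations and generalized necessary conditions for optimality. SIAM J. Control Optim. **37**, 33–53 (1998)
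13. Páles, Z., Zeidan, V.M.: Nonsmooth optimum problems with constraints. SIAM J. Control Optim. **32**, 1476–1502 (1994)
14. Pavel, N.H., Ursescu, C.: Flow-invariant sets for autonomous second order differential equations and applications in mechanics. Nonlinear Anal. **6**, 35–77 (1982)
15. Tret'yakov, A.A.: Necessary and sufficient conditions for optimality of $p$-th order. U.S.S.R. Comput. Math. Math. Phys. **24**, 123–127 (1984)
16. Xiao, Y.-B., Tuyen, N.V., Yao, J.-C., Wen, C.-F.: Locally Lipschitz vector optimization problems: second-order constraint qualifications, regularity condition and KKT necessary optimality conditions. arXiv:1710.03989 (2017)
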